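# Principal stratification with continuous treatments: identification under independent factors with unknown analytic loadings

Claude

*Autonomous unpublished manuscript*

## Abstract

When the treatment is continuous, a principal stratum is a whole trajectory of potential mediator values, and each unit reveals only one of them. Existing identification results either take the dependence along this trajectory as known, or recover it from parametric models when principal ignorability fails. We study unconfounded treatments and trajectories that are the sum of a Gaussian process and countably many independent factors. The loadings are unknown analytic functions, and the factor laws are unknown members of a class containing all bounded, sub-Gaussian and gamma laws. We prove three results. 1) The one-dimensional marginals of the mediator determine everything except the correlations of the Gaussian part, so the law of the principal strata is identified exactly when that part is absent. 2) In that case, principal causal effects are identified without principal ignorability if the outcome mean is linear in the trajectory, or is a sum of arbitrary bounded functions of bounded factors. One pairwise interaction can destroy this conclusion. 3) For a randomized treatment and a norm-bounded class of models with bounded factors, a minimum distance estimator is consistent for principal causal effects, and the minimax rate for the cross-world covariance is $1/\log n$ up to a factor $(\log\log n)^2$.

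## 1 Introduction and background

Principal stratification (Frangakis and Rubin, 2002) compares potential outcomes among units that share the same potential values of a mediator. Those values are never observed together, so their joint distribution is the main obstacle to identification. For a binary treatment and a continuous mediator, it is usual to assume principal ignorability and a known copula (Lu et al., 2023). Without such assumptions, even linear Gaussian models are only partially identified (Wu and Antonelli, 2024).

Antonelli et al. (2023) extended the framework to continuous treatments, modeling the mediator trajectory as a Gaussian process. Under principal ignorability they need its kernel to be known. They also found that a parametric kernel can be learned through a parametric outcome model, provided that principal ignorability is violated. This raises the question of whether a continuum of treatment levels reveals cross-world dependence without parametric assumptions. They also asked how flexible the outcome model can be before identification is lost.

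Several other literatures recover joint distributions from incomplete observations. Factor models for potential outcomes use auxiliary measurements on each unit (Carneiro et al., 2003), and support restrictions apply to discrete variables (Koch and Imai, 2026). Random coefficient models use one observation per unit and allow dependent coefficients, even infinitely many, but their regressors are known (Beran and Hall, 1992; Gaillac and Gautier, 2021). Tomography with unknown angles recovers a generic planar density, which corresponds to two factors (Goncharov, 1988; Basu and Bresler, 2000).

The principle that non-normality identifies a linear structure goes back to Reiersøl (1950) and Kagan et al. (1973). It underlies independent component analysis (Comon, 1994; Eriksson and Koivunen, 2004; Wang and Seigal, 2024). Those results require the joint law of at least two mixtures of the factors, which is exactly what is missing here. Zeros of characteristic functions are a classical tool for decomposing distributions (Linnik and Ostrovskii, 1977), and have been used to locate mixing directions from joint observations (Xiao et al., 2026).

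We show that a continuous treatment can replace joint observation. The complex zeros and singularities of the mediator's moment generating function move as the treatment changes, and those belonging to one factor move in proportion. Following them recovers infinitely many factors from one mediator value per unit, with no genericity condition and no use of the outcome. The same points then separate the contributions of the factors to the outcome. To our knowledge, this is the first identification of the law of an infinite-dimensional trajectory with unknown basis functions from its marginals, outside of rank invariance.

## 2 Principal stratification framework with a factor model for the mediator

### 2.1 Principal strata and causal estimands

We observe independent copies of $(Y,S,T,\boldsymbol X)$. The treatment $T$ lies in a compact interval $\mathcal T$, and $S=S(T)$ and $Y=Y(T)$. The principal stratum is the trajectory $\boldsymbol S=\{S(t)\}_{t\in\mathcal T}$. Following Antonelli et al. (2023), the estimands are

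$$
E[Y(t)\mid a<g(\boldsymbol S)<b], \tag{1}
$$

for strata of positive probability. Taking $g$ to be the range of the trajectory gives associative and dissociative effects. We write $K(t,t')=\operatorname{Cov}\{S(t),S(t')\}$ for the cross-world covariance.

Sections 2–4 are conditional on $\boldsymbol X=\boldsymbol x$, which we drop from the notation. Every unknown, including the factor laws, may depend on $\boldsymbol x$. The marginal version of (1) is obtained by averaging its numerator and denominator over $\boldsymbol X$. Throughout, $Y(t)$ is square integrable and mean-square continuous in $t$.

### 2.2 Assumptions

**Assumption 1** (Strong unconfoundedness). $T$ is independent of $\{S(t),Y(t)\}_{t\in\mathcal T}$.

**Assumption 2** (Overlap). $T$ has a positive density on $\mathcal T$.

These assumptions identify the law of $(S(t),Y(t))$ for almost every $t$. They say nothing about the dependence across treatment levels.

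Let $U$ be centered, with moment generating function $M$ finite near zero and variance $\sigma^2$. We call $U$ *regular* if, near zero,

$$
R(z):=\frac{M'(z)}{M(z)}=\sigma^2z+\sum_{\zeta\in Z}c(\zeta)\frac{z^2}{\zeta^2(z-\zeta)}, \tag{2}
$$

where $Z\subset\mathbb C\setminus\{0\}$ has no finite accumulation point, $c(\zeta)\ne0$, and $\sum_\zeta|c(\zeta)||\zeta|^{-3}<\infty$. Then $R$ is meromorphic on $\mathbb C$, with a simple pole of residue $c(\zeta)$ at each $\zeta\in Z$.

By Hadamard's factorization theorem, (2) holds whenever $M$ extends to a meromorphic function of order less than three. In that case $Z$ is its set of zeros and poles. This covers every bounded or sub-Gaussian law, as well as the Laplace and logistic laws. A centered gamma law with shape $\alpha$ and unit scale satisfies (2) with $Z=\{1\}$ and $c(1)=-\alpha$.

We say that $U$ has a *Gaussian component* if it is distributed as a sum of two independent variables, one of which is nondegenerate normal. Bounded, gamma, Laplace and logistic variables have none.

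**Assumption 3** (Independent factors). The trajectory has the form

$$
S(t)=m(t)+G(t)+S^\circ(t),\qquad S^\circ(t)=\sum_j\phi_j(t)U_j, \tag{3}
$$

where the sum is finite or countable, all three terms have continuous paths, and:

(a) $G$ is a centered Gaussian process, and $G,U_1,U_2,\dots$ are independent.

(b) Each $U_j$ is nondegenerate and regular and has no Gaussian component, and $\sup_jEe^{|U_j|}<\infty$.

(c) The $\phi_j$ are nonzero, pairwise nonproportional, and real analytic on an open interval containing $\mathcal T$, and $\sum_j\max_{\mathcal T}\phi_j^2<\infty$.

Nothing in (3) is assumed known. The exclusion of Gaussian components is a normalization, since they can be moved into $G$.

A continuous Gaussian process is the special case $S^\circ=0$. Such a process is itself a series with independent normal coefficients, so (3) keeps that independence and frees the law of the coefficients. The kernel need not be stationary or parametric. The squared exponential kernel $e^{-(t-t')^2/\rho}$ is obtained with any bounded, identically distributed, unit-variance factors by taking $\phi_j(t)=e^{-t^2/\rho}(2/\rho)^{j/2}t^j/\sqrt{j!}$ for $j\ge0$.

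## 3 Identification of the joint distribution of the potential mediators

### 3.1 The sharp identified set

**Theorem 1.** *Under Assumptions 1–3, the distribution of $(T,S)$ determines $m$, the function $v(t)=\operatorname{Var}G(t)$, the number of factors, and every loading and factor law, up to relabeling and the rescalings $(\phi_j,U_j)\mapsto(a_j\phi_j,U_j/a_j)$.*

*The identified set for the law of $\boldsymbol S$ consists exactly of the laws of $m+S^\circ+\widetilde G$, where $\widetilde G$ is any continuous centered Gaussian process that is independent of $S^\circ$ and has variance function $v$. This set is a single point if and only if $G\equiv0$.*

The proof is in Appendix A. Whether $G\equiv0$ is itself determined by the data within the model. When it is not, the sharp bounds on the cross-world covariance at $t\ne t'$ are

$$
\operatorname{Cov}\{S^\circ(t),S^\circ(t')\}\pm\sqrt{v(t)v(t')}.
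$$

A sensitivity analysis is therefore needed only for the Gaussian share of the variance. In the model of Antonelli et al. (2023) that share is everything, which explains why their kernel cannot be learned from the mediator.

As an illustration, let $S(t)=U_1+tU_2$. With standard normal factors, this has the same marginals as $\sqrt{1+t^2}\,U_1$. With factors uniform on $[-1,1]$, the moment generating function is $\sinh(s)\sinh(ts)/(ts^2)$. One family of its zeros stays at $ik\pi$ and another moves as $ik\pi/t$, so both loadings are visible.

More generally, suppose that the factors are uniformly bounded and $G\equiv0$. Each zero of $s\mapsto E[e^{sS}\mid T=t]$ lies on a curve $1/w(t)$ with $w$ analytic, and

$$
K(t,t')=-\sum_w w(t)\,w(t'), \tag{4}
$$

where the curves are counted with multiplicity.

### 3.2 The role of the assumptions

In each example below, two trajectories have the same marginals at all available treatment levels but different joint laws. Unless stated otherwise, $U_1$ and $U_2$ are independent and uniform on $[-1,1]$.

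1. *Finitely many treatment levels.* Compare $U_1$ with $\phi_1(t)U_1+\phi_2(t)U_2$, where the polynomials $(\phi_1,\phi_2)$ equal $(1,0)$ at one level and $(0,1)$ at all the others.
2. *Uncorrelated but dependent factors.* Compare $U_1$ with $U_1\cos t+U_2\sin t$, where $(U_1,U_2)$ is uniform on a disc.
3. *Heavy tails.* On $[0,1]$, compare $U_1$ with $tU_1+(1-t)U_2$ for independent Cauchy factors.
4. *Smooth but nonanalytic loadings.* Compare $(b_1+b_2)U_1$ with $b_1U_1+b_2U_2$, where $b_1$ and $b_2$ are smooth bumps with disjoint supports.

Without analyticity, local principal strata are still identified.

**Proposition 1.** *Suppose that Assumptions 1–2 hold and that $S(t)=m(t)+\sum_j\phi_j(t)U_j$, with independent centered factors $|U_j|\le1$, $m\in C^1$, and $\sum_j\|\phi_j\|_{C^1}<\infty$. Within this model, the joint law of $(S(t),S'(t))$ is identified for every $t$.*

In particular, the proportion of units whose mediator barely responds at level $t$, namely $P(|S'(t)|\le\epsilon)$, is identified.

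## 4 Identification when principal ignorability is violated

Principal ignorability states that $E[Y(t)\mid\boldsymbol S]=E[Y(t)\mid S(t)]$. The following alternative lets the outcome depend on the entire trajectory.

**Assumption 4** (Additive outcome model). For each $t$,

$$
E[Y(t)\mid\boldsymbol S]=E\Big[\lambda(t)+\sum_jf_j(t,U_j)\,\Big|\,\boldsymbol S\Big],
$$

where $Ef_j(t,U_j)=0$ and $\sum_jEf_j(t,U_j)^2<\infty$. For each $j$, either $f_j(t,u)=\gamma_j(t)u$, or both $U_j$ and $f_j(t,\cdot)$ are bounded.

No form is imposed on the dependence on $t$, and any factor may be an unmeasured confounder of the mediator and the outcome. Assumption 4 contains the model of Antonelli et al. (2023),

$$
E[Y(t)\mid\boldsymbol S]=\lambda(t)+\psi(t)S(t)+\int\beta(t,t')S(t')\,dt',
$$

when $G\equiv0$. Here $\lambda$, $\psi$ and the integrable functions $\beta(t,\cdot)$ are now unrestricted, rather than confined to known finite bases.

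**Theorem 2.** *Suppose that Assumptions 1–3 hold with $G\equiv0$.*

*(a) Under principal ignorability, (1) is identified for every $t$ and every measurable $g$.*

*(b) Under Assumption 4, in place of principal ignorability, $\lambda(t)$ and all the functions $f_j(t,\cdot)$ are identified for almost every $t$, up to null sets and the equivalences in Theorem 1. The estimand (1) is identified for every $t$ and every measurable $g$.*

The proof is in Appendix B. Neither part requires a known kernel. When all the $f_j$ are linear, the proof gives an explicit formula. For almost every $t$ and any pole $\zeta$ in (2) for factor $j$,

$$
\frac{\gamma_j(t)}{\phi_j(t)}=\lim_{s\to\zeta/\phi_j(t)}\frac{E[Ye^{sS}\mid T=t]}{E[Se^{sS}\mid T=t]}, \tag{5}
$$

where the ratio is continued meromorphically from $s$ near zero. This is a Wald ratio in which $e^{sS}$ acts as an instrument for factor $j$ alone.

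Additivity cannot be relaxed to allow arbitrary pairwise interactions.

**Proposition 2.** *Let $\mathcal T=[0,1]$ and $S(t)=U_1+tU_2$, with independent factors uniform on $[-1,1]$. There are two models for a binary outcome, one with constant mean and one with mean polynomial in $(t,U_1,U_2)$, that produce the same observed distribution. Their values of $E[Y(t)\mid S(1)>S(0)]$ differ by $1/12$ for every $t$.*

## 5 Estimation and weak identification

In this section there are no covariates, $\mathcal T=[-1/2,1/2]$, and $T$ is randomized with a known density bounded below by $p_0>0$. Write $\|\cdot\|_{\mathbb D}$ for the supremum norm on the open complex unit disc $\mathbb D$, and $\|\cdot\|_L$ for the supremum norm plus the Lipschitz constant.

Let $\mathcal C$ be the class of models with $|Y(t)|\le1$ and

$$
S(t)=m(t)+\sum_j\phi_j(t)U_j,\qquad E[Y(t)\mid\boldsymbol S]=E[F(t)\mid\boldsymbol S],\qquad F(t)=\lambda(t)+\sum_jf_j(t,U_j).
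$$

Here the $U_j$ are independent and centered with $|U_j|\le1$. The $f_j$ are defined on $\mathcal T\times[-1,1]$ and satisfy $Ef_j(t,U_j)=0$. The functions $m$ and $\phi_j$ are holomorphic on $\mathbb D$ and real on $\mathcal T$, and

$$
\|m\|_{\mathbb D}+\|\lambda\|_L+\sum_j\big(\|\phi_j\|_{\mathbb D}+\|f_j\|_L\big)\le1. \tag{6}
$$

The bound 1 only fixes the units of $S$ and $Y$. We do not require separation between loadings or any minimal distance from normality.

For $q\ge0$ and $k\in\{0,1\}$, put $\Gamma_{qk}(t)=E[1(T\le t)S^qY^k]$, and define

$$
D(\Gamma,\Gamma')=\sum_{q,k}2^{-q}\sup_t|\Gamma_{qk}(t)-\Gamma'_{qk}(t)|.
$$

The estimator is a model in $\mathcal C$ whose distance $D$ to the empirical version of $\Gamma$ is within $1/n$ of the infimum. Selecting it from a countable dense subset makes it measurable. Let $\widehat K$ be its covariance kernel.

**Theorem 3.** *There are constants $c,C>0$, depending only on $p_0$, such that the following hold.*

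*(a) Fix a model in $\mathcal C$ and a function $g$ that is continuous in the supremum norm. If $P(a<g(\boldsymbol S)<b)>0$ and $P(g(\boldsymbol S)\in\{a,b\})=0$, then the fitted value of (1) is consistent for every $t$.*

*(b) For all large $n$, with the infimum taken over all estimators,*

$$
\frac c{\log n}\le\inf_{\check K}\sup_{\mathcal C}E\|\check K-K\|_\infty\le\sup_{\mathcal C}E\|\widehat K-K\|_\infty\le C\frac{(\log\log n)^2}{\log n}.
$$

*(c) For all large $n$, every estimator of $E[Y(1/2)\mid S(0)>0]$ has expected absolute error at least $c/\sqrt{\log n}$ at some model in $\mathcal C$ with $P(S(0)>0)=1/2$.*

The proof is in Appendix C. The lower bounds come from nearly Gaussian factors, as does weak identification in independent component analysis (Sokol et al., 2014). The upper bound shows that, up to the $\log\log n$ factor, colliding zeros and infinitely many factors cause no further loss.

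## 6 Discussion

Within model (3), the only cross-world dependence hidden from the mediator's marginals is the Gaussian part. When that part is absent, the kernel need not be a sensitivity parameter, and its identification does not rely on a failure of principal ignorability. The outcome model can then be nonparametric in the treatment and in each bounded factor, though not in their interactions.

These conclusions have limits. Independence of the factors is a cross-world assumption: it restricts the marginals but cannot be confirmed from them. Condition (2) excludes some light-tailed laws, such as the Poisson. Theorem 3 gives consistency and a lower bound for principal causal effects, but no upper rate for them, and we have not supplied an algorithm for the estimator. Its slow worst-case rates suggest that applications will need factors that are clearly non-normal, or further structure.

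## Appendix A. Identification of the mediator distribution

Write $M_j,R_j,Z_j,c_j$ for the quantities in (2) for $U_j$. Objects belonging to a second model carry a tilde.

### A.1 Proof of Theorem 1

*Step 1: a uniform bound.* We use $|e^x-1-x|\le|x|^2e^{|x|}$, $|e^x-1|\le|x|e^{|x|}$ and $\sup_jEe^{|U_j|}<\infty$. Together with the Cauchy–Schwarz inequality, these give constants $r_0,C>0$, independent of $j$, such that for complex $|z|\le r_0$,

$$
|M_j(z)-1|\le C|z|^2\le\tfrac12,\qquad
\left|\frac{E[f(U_j)e^{zU_j}]}{M_j(z)}\right|\le C\|f(U_j)\|_2\,|z| \tag{7}
$$

for every centered, square integrable $f(U_j)$. Taking $f(u)=u$ gives $|R_j(z)|\le C|z|$, after enlarging $C$.

The first bound shows that the partial sums of $S^\circ(t)$ have uniformly bounded moment generating functions near zero. Hence, for small $s$,

$$
L_t(s):=\frac{d}{ds}\log Ee^{sS(t)}=m(t)+v(t)s+\sum_j\phi_j(t)R_j\{s\phi_j(t)\}. \tag{8}
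$$

On any bounded set of $s$, all but finitely many $j$ satisfy $|s\phi_j(t)|\le r_0$. The corresponding terms are holomorphic and bounded by $C|s|\phi_j(t)^2$, so their sum converges uniformly. Thus (8) continues $L_t$ to a meromorphic function on $\mathbb C$. If $\phi_j(t)\neq0$, the $j$th term has a pole with residue $c_j(\zeta)$ at $\zeta/\phi_j(t)$ for each $\zeta\in Z_j$, and no other poles.

*Step 2: the moving poles.* Associate with each pair $(j,\zeta)$, $\zeta\in Z_j$, the *curve* $w=\phi_j/\zeta$ and the *weight* $c_j(\zeta)$. Different pairs give different curves, since the loadings are nonzero and pairwise nonproportional.

Take two models with the same distribution of $(T,S)$. Their marginals agree for almost every $t$, and hence for every $t$ by continuity of the paths. So $m=\widetilde m$ and $L_t=\widetilde L_t$.

The two models have countably many curves in total. A nonzero analytic function has finitely many zeros in $\mathcal T$. Therefore, outside a countable set of $t$, every curve is nonzero at $t$, and curves that are different functions take different values at $t$.

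Fix such a $t$, and let $w$ be a curve of the first model. Then $L_t$ has a pole at $1/w(t)$ whose residue is the weight of $w$. So $\widetilde L_t$ has the same pole, and some curve $\widetilde w$ of the second model satisfies $\widetilde w(t)=w(t)$. By the choice of $t$, $\widetilde w=w$ identically, and comparing residues shows that the weights agree. By symmetry, the two models have the same weighted curves.

*Step 3: the factors.* Each $Z_j$ is nonempty, since otherwise (2) would make $U_j$ normal. By Step 2, each $\phi_j$ is therefore proportional to a loading of the second model, and conversely. The constant is real because both loadings are real. Nonproportionality within each model makes this correspondence a bijection.

Relabel and rescale so that $\widetilde\phi_j=\phi_j$. Rescaling preserves the form (2) and leaves the weighted curves unchanged. The curves proportional to $\phi_j$ are exactly those of factor $j$, so $Z_j=\widetilde Z_j$ and $c_j=\widetilde c_j$. By (2),

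$$
M_j(z)=\widetilde M_j(z)\,e^{\delta_jz^2/2}
$$

near zero, where $\delta_j=\operatorname{Var}U_j-\operatorname{Var}\widetilde U_j$. If $\delta_j>0$, then $U_j$ has a Gaussian component, and if $\delta_j<0$, then $\widetilde U_j$ has one. So $\delta_j=0$, and the two factors have the same law. It follows that $S^\circ$ and $\widetilde S^\circ$ have the same law, and comparing variances gives $v=\widetilde v$.

*Step 4: sharpness.* Replacing $G$ by any admissible $\widetilde G$ with variance function $v$ leaves every marginal unchanged. If $v\equiv0$, there is only one choice. Otherwise $v>0$ on an interval. With independent standard normal $N_1,N_2$, the processes

$$
\widetilde G(t)=\sqrt{v(t)}\,(N_1\cos\omega t+N_2\sin\omega t)
$$

have correlation $\cos\omega(t-t')$ there, so varying $\omega$ changes the law of $\boldsymbol S$. These processes also attain every value within the covariance bounds of Section 3.1. ∎

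### A.2 Bounded factors and proof of Proposition 1

Let $|U_j|\le1$, so that $M_j$ is entire with $|M_j(z)|\le e^{|z|}$. By Jensen's formula,

$$
\#\{\text{zeros of }M_j\text{ in }|z|\le r\}\le er. \tag{9}
$$

Hence $\sum_\zeta|\zeta|^{-2}$ is bounded uniformly in $j$. Since $M_j(0)=1$ and $M_j'(0)=0$, Hadamard's theorem gives $M_j(z)=\prod_\zeta(1-z/\zeta)e^{z/\zeta}$.

Let $W$ be the multiset of curves $\phi_j/\zeta$, with zeros repeated according to multiplicity. Let $\ell$ be a real linear combination of values or first derivatives, with $\sum_j\ell(\phi_j)^2<\infty$. When $G\equiv0$, independence gives the absolutely convergent product

$$
Ee^{s\ell(\boldsymbol S)}=e^{s\ell(m)}\prod_{w\in W}\{1-s\ell(w)\}\,e^{s\ell(w)},\qquad s\in\mathbb C. \tag{10}
$$

Its second-order term gives $\operatorname{Var}\ell(\boldsymbol S)=-\sum_w\ell(w)^2$, and polarization gives (4).

For Proposition 1, take two models with the same marginals, so that $m=\widetilde m$. If two differentiable functions agree at a point where their derivatives differ, that point is isolated in the set where they agree. There are at most countably many such points. Apply this to every pair of functions from $W\cup\widetilde W\cup\{0\}$. Outside a countable set of $t$, any two of them with equal values have equal derivatives.

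Fix such a $t$. By (10), the marginal law of $S(t)$ determines the multiset of nonzero values $w(t)$. So the multisets $\{(w(t),w'(t))\}$ of the two models agree, except possibly for copies of $(0,0)$, which contribute nothing to (10). Applying (10) to linear combinations of $S(t)$ and $S'(t)$ shows that their joint laws agree. Continuity extends this to every $t$. ∎

## Appendix B. Identification of the causal estimands

We use two classical facts.

- **Krein's theorem** (Rosenblum and Rovnyak, 1994, Chapter 6), rotated by a right angle. Suppose that an entire function $H$ is a ratio of bounded holomorphic functions in each of the half-planes $\operatorname{Re}z>0$ and $\operatorname{Re}z<0$. Then $H$ has exponential type, equal to the larger of the two numbers $\limsup_{x\to\infty}x^{-1}\log|H(\pm x)|$, unless $H\equiv0$.
- An entire function of exponential type zero that is bounded on a line is constant. This follows from the Phragmén–Lindelöf principle (Levin, 1996).

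### B.1 Proof of Theorem 2

Take two models with the same observed distribution. By Theorem 1, both have $G\equiv0$, and we may give them the same loadings and factors. Let $A$ be the event $a<g(\boldsymbol S)<b$. Its probability is the same in both models. Since $t\mapsto E[Y(t)1_A]$ is continuous, it suffices to identify this function for almost every $t$.

For (a), we have $E[Y(t)1_A]=E[\mu_t\{S(t)\}1_A]$, where $\mu_t(s)=E[Y\mid T=t,S=s]$. Both $\mu_t$ and the law of $\boldsymbol S$ are identified.

For (b), fix $t$ outside the countable set in Step 2 such that $E[Y(t)e^{sS(t)}]$ is the same in both models for small $s$. Almost every $t$ qualifies. Setting $s=0$ gives $\lambda(t)=\widetilde\lambda(t)$. Put

$$
d_j=f_j(t,\cdot)-\widetilde f_j(t,\cdot),\qquad H_j(z)=\frac{E[d_j(U_j)e^{zU_j}]}{M_j(z)}.
$$

If $U_j$ is unbounded, then $d_j$ is linear and $H_j$ is a multiple of $R_j$. If $U_j$ is bounded, then $d_j(U_j)$ is bounded and $H_j$ is a ratio of entire functions. In either case $H_j$ is meromorphic on $\mathbb C$, with all its poles in $Z_j$.

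The series $\sum_jd_j(U_j)$ converges in $L^2$, and $e^{sS(t)}\in L^2$ for small $s$. By independence,

$$
0=\frac{E\big[\sum_jd_j(U_j)\,e^{sS(t)}\big]}{Ee^{sS(t)}}=\sum_jH_j\{s\phi_j(t)\}. \tag{11}
$$

We have $\sum_j\|d_j(U_j)\|_2|\phi_j(t)|<\infty$, so (7) continues this identity meromorphically to $\mathbb C$, exactly as for (8). By the choice of $t$, the sets $Z_j/\phi_j(t)$ are disjoint. A pole of one term cannot be canceled by the others, so every $H_j$ is entire.

If $d_j$ is linear, then $d_j=0$, because $R_j$ has a pole. Otherwise $|U_j|\le B$ for some $B$, and $d_j(U_j)$ is bounded. Multiplying the numerator and denominator of $H_j$ by $e^{-Bz}$ makes both bounded on the right half-plane. Multiplying by $e^{Bz}$ does the same on the left. For real $x$,

$$
|H_j(x)|\le\frac{E[|d_j(U_j)|e^{xU_j}]}{Ee^{xU_j}}\le\|d_j(U_j)\|_\infty.
$$

By Krein's theorem, $H_j$ has exponential type zero. It is bounded on the real line, so it equals the constant $H_j(0)=0$. Thus $E[d_j(U_j)e^{zU_j}]$ vanishes identically, and $d_j(U_j)=0$ almost surely. Consequently

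$$
E[Y(t)1_A]=E\Big[\Big\{\lambda(t)+\sum_jf_j(t,U_j)\Big\}1_A\Big]
$$

is the same in both models. ∎

When every $f_j$ is linear, the calculation in (11) gives

$$
\frac{E[Y(t)e^{sS(t)}]}{Ee^{sS(t)}}=\lambda(t)+\sum_j\gamma_j(t)R_j\{s\phi_j(t)\}.
$$

The residue at $\zeta/\phi_j(t)$ is $c_j(\zeta)\gamma_j(t)/\phi_j(t)$. Dividing by (8) proves (5).

### B.2 Proof of Proposition 2

Let $Q(u)=(1-u_1^2)(1-u_2^2)$ and

$$
h_t=t\,\partial_1Q-\partial_2Q=2u_2(1-u_1^2)-2tu_1(1-u_2^2).
$$

Then $|h_t|\le4$ on $[-1,1]^2$. The function $Q$ vanishes on the boundary of the square, and $t\partial_1-\partial_2$ annihilates smooth functions of $u_1+tu_2$. Integration by parts therefore gives $E[h_t(U_1,U_2)\mid S(t)]=0$.

Let $V$ be an independent uniform variable on $[0,1]$. The outcomes $1(V\le1/2)$ and $1\{V\le1/2+h_t(U_1,U_2)/8\}$ have the same conditional law given $S(t)$. The stratum $S(1)>S(0)$ is the event $U_2>0$, and $E[h_t\mid U_2>0]=2/3$. The two estimands thus differ by $1/12$. ∎

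## Appendix C. Proof of results on estimation

Write $\|w\|=\max_{\mathcal T}|w|$, and let $\mathcal M_t(s)=Ee^{sS(t)}$. In $\mathcal C$ we have $|S(t)|\le1$ and $|F(t)|\le1$. The paths of $F$ are 1-Lipschitz, and those of $S$ are 2-Lipschitz by Cauchy's estimate.

Let $\varepsilon_n$ be the distance $D$ between the fitted and true $\Gamma$. Symmetrization and Doob's maximal inequality bound the expected empirical error of each $\Gamma_{qk}$, in supremum norm, by $Cn^{-1/2}$. The triangle inequality then gives

$$
E\varepsilon_n\le Cn^{-1/2}\quad\text{uniformly over }\mathcal C. \tag{12}
$$

### C.1 Stability of the covariance kernel

The first lemma is a standard estimate of Cartan type, which we prove for completeness.

**Lemma 1.** *There is an absolute constant $A_1$ such that, for all large $r$, the following holds. If $h$ is holomorphic on $\mathbb D$, $\|h\|_{\mathbb D}\le1$ and $\|h\|\ge r^{-4}$, then the set $\{t\in\mathcal T:|h(t)|\le e^{-A_1\log^2r}\}$ has measure at most $r^{-4}$.*

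*Proof.* Choose $t_0\in\mathcal T$ with $|h(t_0)|\ge r^{-4}$. Write $h=Bh_0$, where $B$ is the Blaschke product over the $k$ zeros of $h$ in $|z|\le3/4$. Then $|h_0|\le1$. Each Blaschke factor has modulus at most $10/11$ at $t_0$, so $k\le C\log r$.

The function $-\log|h_0|$ is nonnegative and harmonic on $|z|<3/4$, and is at most $4\log r$ at $t_0$. Harnack's inequality gives $|h_0|\ge r^{-C}$ on $\mathcal T$. Outside a set of measure $2kr^{-5}\le r^{-4}$, the point $t$ is at distance at least $r^{-5}$ from all $k$ zeros. There $|B(t)|\ge(r^{-5}/2)^k$, and the claim follows. ∎

**Lemma 2.** *There are absolute constants $A$ and $C$ such that, for all large $r$, any two models in $\mathcal C$ with*

$$
\sup_{t\in\mathcal T,\ |s|\le r}|\mathcal M_t(s)-\widetilde{\mathcal M}_t(s)|\le e^{-Ar\log^2r} \tag{13}
$$

*satisfy $\|K-\widetilde K\|_\infty\le C/r$.*

*Proof.* Let $W$ and $\widetilde W$ be the multisets of curves from Appendix A.2. By (6) and (9), at most $e/\eta$ members of $W$ have $\|w\|_{\mathbb D}\ge\eta$. So $\|w\|_{\mathbb D}\le e$, every curve is 6-Lipschitz on $\mathcal T$, and the $k$th largest value of $\|w\|$ is at most $e/k$. In particular,

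$$
\sum_{w\in W:\ \|w\|<\eta}\|w\|^2\le\sum_{k\ge1}\min(\eta,e/k)^2\le C\eta. \tag{14}
$$

The same statements hold for $\widetilde W$.

Let $V$ consist of the members of the disjoint union $W\sqcup\widetilde W$ with $\|w\|\ge1/(2r)$, so that $|V|\le11r$. Join two members of $V$ if their distance in $\|\cdot\|$ is at most $r^{-3}$. Each connected component has diameter at most $11r^{-2}$. Call a component *large* if it contains a curve of norm at least $4/r$.

We claim that each large component $\mathcal K$ contains equally many members of $W$ and $\widetilde W$.

*Choosing a treatment level.* Take $w_0\in\mathcal K$ with $\|w_0\|\ge4/r$. There is an interval $I\subset\mathcal T$ of length $1/(6r)$ on which $|w_0|\ge3/r$. Every $w\in\mathcal K$ then satisfies $|w|\ge2/r$ on $I$.

Put $\delta=e^{-A_1\log^2r}$. Apply Lemma 1 to $(w-w^*)/(2e)$ for each $w\in\mathcal K$ and $w^*\in V\setminus\mathcal K$. The exceptional sets have total measure at most $121r^{-2}$, which is less than $|I|$. So there is a $t\in I$ with

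$$
|w(t)-w^*(t)|>\delta\qquad\text{for all }w\in\mathcal K,\ w^*\notin\mathcal K.
$$

For $w^*\notin V$ this holds automatically, because $|w^*(t)|<1/(2r)$.

*Counting zeros.* Let $\Omega$ be the union of the open discs of radius $\delta/2$ centered at the points $w(t)$, $w\in\mathcal K$. On its closure, $1/r\le|u|\le4$. By (10), the zeros of $u\mapsto\mathcal M_t(1/u)$ in $\Omega$ are exactly the points $w(t)$ with $w\in\mathcal K\cap W$, counted with multiplicity. The same holds for the second model.

Take $u\in\partial\Omega$ and $s=1/u$. Then $|s|\le r$, and $u$ is at distance at least $\delta/2$ from every $w(t)$. We bound the factors in (10) from below.

- The first factor satisfies $|e^{sm(t)}|\ge e^{-r}$.
- Each of the at most $6r$ curves in $V\cap W$ has $|1-sw(t)|\ge\delta/8$. Together they satisfy $\sum|sw(t)|\le r\sum_{k\le6r}e/k\le Cr\log r$.
- Each remaining curve has $|sw(t)|\le1/2$. Since $|(1-x)e^x|\ge e^{-|x|^2}$ for $|x|\le1/2$, their product has modulus at least $e^{-Cr}$ by (14).

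Hence $|\mathcal M_t(1/u)|>e^{-Ar\log^2r}$ on $\partial\Omega$, for a large enough absolute constant $A$. By (13) and Rouché's theorem, the two models have equally many zeros in $\Omega$. This proves the claim.

Finally, pair the members of $W$ with those of $\widetilde W$ inside each large component, and subtract the two expressions (4). There are at most $6r$ pairs, each contributing at most $22e\,r^{-2}$. Every unpaired curve has norm less than $4/r$, so these curves contribute at most $C/r$ by (14). ∎

### C.2 Proof of Theorem 3

*Upper bound in (b).* For $q\ge1$, let $\Delta_q(t)$ be the difference between the fitted and true values of $ES(t)^q$, and put $h=\|\Delta_q\|\le2$. The function $\Delta_q$ is $4q$-Lipschitz. So it has constant sign and modulus at least $h/2$ on an interval of length $h/(8q)$. Integrating against the treatment density gives

$$
\frac{p_0h^2}{16q}\le2^{q+1}\varepsilon_n.
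$$

Therefore $h\le C2^q\sqrt{\varepsilon_n}$. Summing the exponential series shows that the left side of (13) is at most $C\sqrt{\varepsilon_n}\,e^{2r}$.

By (12), $\varepsilon_n\le n^{-1/4}$ outside an event of probability at most $Cn^{-1/4}$. Take $r=c\log n/(\log\log n)^2$ with $c$ small. Then (13) holds outside that event for all large $n$. Lemma 2 and the bound $\|\widehat K-K\|_\infty\le2$ finish the proof.

*Lower bounds in (b) and (c).* Let $\kappa=4\log n$, and let $U_1,U_2$ be independent $N(0,1/\kappa)$ variables conditioned to lie in $[-1,1]$. Consider the two models

$$
S(t)=Y(t)=\frac{U_1}{16}\qquad\text{and}\qquad S(t)=Y(t)=\frac{U_1\cos t+U_2\sin t}{16}.
$$

Both belong to $\mathcal C$, since the left side of (6) is at most $(e+6)/16$. Both have $P(S(0)>0)=1/2$.

Without the conditioning, their observed distributions would coincide. Conditioning changes the law of each factor by at most $2e^{-\kappa/2}=2n^{-2}$ in total variation. The laws of the two samples of size $n$ are therefore within $6/n$.

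The two values of $K(0,1/2)$ differ by $\{1-\cos(1/2)\}\operatorname{Var}(U_1)/256\ge c/\kappa$. The two values of $E[Y(1/2)\mid S(0)>0]$ differ by $\{1-\cos(1/2)\}E|U_1|/16\ge c/\sqrt\kappa$. Le Cam's two-point inequality gives both lower bounds.

*Part (a).* By (12), it suffices to treat a deterministic sequence of models in $\mathcal C$ whose distance $D$ to the true model tends to zero. We show that every subsequence has a further subsequence along which (1) converges to its true value.

In each model, order the factors by decreasing $\|\phi_j\|_{\mathbb D}+\|f_j\|_L$, padding with zeros if there are finitely many. The $j$th of these numbers is at most $1/j$. By the Montel and Arzelà–Ascoli theorems and a diagonal argument, we can pass to a subsequence along which:

- $m$ and each $\phi_j$ converge locally uniformly on $\mathbb D$;
- $\lambda$ and each $f_j$ converge uniformly;
- each $U_j$ converges in law.

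The limits remain centered, and they satisfy (6) by Fatou's lemma. With $Y=F$, they define a model in $\mathcal C$.

The terms with $j>J$ contribute variance at most $1/J$ to $S(t)$ and to $F(t)$, uniformly along the sequence. So the finite-dimensional distributions of $(\boldsymbol S,F)$ converge. The paths are uniformly bounded and Lipschitz, so $(\boldsymbol S,F)$ converges in law in $C(\mathcal T)^2$. The limit model therefore has the true $\Gamma$. By continuity in $t$, it has the true marginal law of $S(t)$ and the true function $E[Y(t)e^{sS(t)}]$ for every $t$.

We next put the limit model and the true model into the form required by Assumptions 3 and 4. Discard degenerate factors and factors with zero loading, whose terms $f_j$ have conditional mean zero given $\boldsymbol S$. For each class $I$ of proportional loadings, write $\phi_i=a_i\phi_I$ with $\sum_{i\in I}|a_i|=1$. Replace the class by

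$$
U_I=\sum_{i\in I}a_iU_i,\qquad f_I(t,U_I)=E\Big[\sum_{i\in I}f_i(t,U_i)\,\Big|\,U_I\Big].
$$

The new factors are independent and bounded by one, and the suprema of the $|f_I|$ are summable. Neither $\boldsymbol S$ nor $E[F(t)\mid\boldsymbol S]$ changes.

The proofs of Theorems 1 and 2(b) use only the marginal laws of $S(t)$ and the functions $E[Y(t)e^{sS(t)}]$. Hence the limit model has the true law of $\boldsymbol S$ and the true value of (1). Since $g$ is continuous and $P(g(\boldsymbol S)\in\{a,b\})=0$, the continuous mapping theorem shows that the numerator and denominator of (1) converge to their true values. ∎
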